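# Pairwise Objectives and a Constant Horizon Suffice for Deadlock-Free Multi-Agent Predictive Control on Roadmaps with a Free Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed model predictive control (MPC) with artificial references needs a cooperation objective that does not trap the agents. Collision avoidance in narrow passages creates such traps. We show how to remove them on roadmaps, in the standard model of multi-agent path finding, where agents may follow one another and rotate along cycles. Consider any connected roadmap, any team that leaves at least one vertex free, and any target configuration. We construct in polynomial time a fixed objective, with lexicographic weights, each of whose terms involves at most two agents. Every other configuration from which the target is reachable can be improved within 27 steps. In contrast, objectives without pair terms can require $n-4$ steps on $n$ vertices, even for two agents. If the agents can execute roadmap steps and are locally controllable, MPC with this objective, sufficiently weighted, solves every solvable instance with a horizon that depends only on these two capabilities. A multi-step variant needs polynomially many optimizations.

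## I. Introduction

Teams of robots in warehouses, mines and ports share passages in which they cannot pass each other. An agent may have to leave its goal, back out of a long corridor and wait for many others. A predictive controller with a short horizon sees only the cost of such a manoeuvre. The benefit must therefore be encoded in its objective.

Köhler, Müller and Allgöwer [1] propose a general distributed MPC scheme based on artificial references [2], in which the task enters through a separable cooperation objective. Their guarantees assume that every non-optimal reference can be improved by a small change [1, Assm. 7]. They verify this for convex problems, which excludes collision avoidance. They also give an example [1, Sec. VI-A] in which two agents meet in a narrow passage. Quadratic objectives deadlock there, whereas nearly linear objectives with unequal weights succeed for any length of the passage. This raises the question whether a fixed objective of simple structure can do the same for any number of agents in any network of passages.

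Navigation functions [3], their decentralized versions [4], and deadlock resolution in MPC [5] do not answer this question for crowded passages. Such problems are usually posed on a graph, as multi-agent path finding [6]. Complete planners have long been known [7]–[11], but they execute long stored sequences of moves. Planners with a bounded window [12] and one-step priority rules [13] are incomplete in general. The windowed method of [14] restores completeness by learning penalties for joint configurations online, and there can be exponentially many of these.

In classical planning, the interaction order needed for a heuristic without local minima is called correlation complexity [15]. For sliding-tile puzzles, learned macro-moves let hill climbing escape the local minima of a row-by-row heuristic [16]. For learned path-finding policies, experiments favour interactions of order higher than two [17]. We know of no earlier fixed objective of bounded interaction order that makes a bounded horizon complete on general roadmaps.

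We consider connected roadmaps with at least one free vertex and a prescribed target. Our contributions are the following.

- We construct a pairwise objective that can be decreased within 27 steps from every solvable configuration other than the target (Theorem 1).
- We show that order two is minimal. Decoupled objectives, the type used in the passage example of [1], can need a horizon linear in the size of the roadmap (Proposition 1).
- Under a tracking assumption, the scheme of [1] with this objective achieves the task from every feasible initial state (Theorem 2). A multi-step variant needs $O(n^6)$ optimizations (Theorem 3).

The underlying motions are classical: counting holes along corridors [7], [8], [18], rotating cycles [9], filling ears [10], and swapping two agents before undoing the preparation [7], [11]. The new point is that one memoryless pairwise function can select all of them.

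### A. Notation

Graph distance is denoted by $\operatorname{dist}$, with a subscript if it is taken in a subgraph. Paths do not repeat vertices. A bridge is an edge that lies on no cycle. The expression $[P]$ equals one if the statement $P$ holds and zero otherwise. Lists of numbers are compared lexicographically.

## II. Multi-agent system on a roadmap

A roadmap $\mathcal R$ is a connected simple graph with $n$ vertices. It carries $m<n$ agents. A *configuration* $y=(y_1,\dots,y_m)$ places them on distinct vertices. The remaining $h=n-m\ge1$ vertices are *holes*.

In one *step*, each agent stays or traverses an edge. The result must be a configuration, and no two agents may traverse the same edge. Thus vertex and swapping conflicts are forbidden [6]. Steps are reversible. We fix a target configuration $a$ and let $\mathcal Y$ be the set of configurations from which $a$ is reachable.

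Two kinds of steps will be used. In a *rotation*, all agents on a cycle advance in the same direction. In a *shift*, all agents on a path that ends in a hole advance towards that end, which frees the first vertex. We also use two elementary facts.

**(F1)** If an agent crosses a bridge, the side it enters loses exactly one hole and the other side gains one. In particular, it cannot enter a side without holes.

**(F2)** Let $S$ be a path on $s$ vertices in a connected subgraph with at least $s$ holes. Then $S$ can be vacated by at most $s^2$ shifts in that subgraph, all starting in $S$.

For (F2), note that as long as $S$ contains an agent, there is a hole outside $S$. Take a shortest path from $S$ to such a hole. Bring the nearest agent of $S$ to its first vertex, and shift. This removes one agent from $S$ in at most $s$ steps.

**Definition 1.** A function of the configuration is *pairwise* if it has the form
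$$W(y)=\sum_i W_i(y_i)+\sum_{i<j}W_{ij}(y_i,y_j),$$
and *decoupled* if all $W_{ij}$ vanish. It is *$K$-descending* if from every $y\in\mathcal Y\setminus\{a\}$ some $\hat y$ with $W(\hat y)<W(y)$ can be reached in at most $K$ steps.

The descent property is the roadmap counterpart of [1, Assm. 7]. It implies that $a$ is the unique minimizer of $W$ on $\mathcal Y$.

The agents have dynamics $x_i(t+1)=f_i(x_i(t),u_i(t))$. We collect all individual and coupling constraints in $(x,u)\in Z$. Each $y\in\mathcal Y$ corresponds to an equilibrium $(x_y,u_y)\in Z$, which is tracked with a stage cost $\ell(x,u,y)$.

**Assumption 1.**

a) There is $\tau\in\mathbb N$ such that, for every step from $y\in\mathcal Y$ to $y'$, an admissible input sequence of length $\tau$ steers $x_y$ to $x_{y'}$.

b) The cost $\ell$ is bounded on $Z\times\mathcal Y$, with $\ell(x_y,u_y,y)=0$ and $\ell(x,u,y)\ge\alpha(\|x-x_y\|)$ for some $\alpha\in\mathcal K_\infty$.

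c) There are $\varepsilon>0$ and $N_{\mathrm f}\ge0$ such that, if $(x,u)\in Z$ and $\ell(x,u,y)\le\varepsilon$, an admissible input sequence of length $N_{\mathrm f}$ steers $x$ to $x_y$.

In the *kinematic model*, the state is the configuration, the input is a step, and $\ell$ counts the agents that are away from their references. Assumption 1 then holds with $\tau=1$ and $N_{\mathrm f}=0$.

## III. Distributed MPC for cooperation on roadmaps

### A. MPC scheme

We use the scheme of [1] with equilibria as references and a terminal equality constraint. At each time, the agents solve
$$
\min_{u,\;y\in\mathcal Y}\ \sum_{s=0}^{N-1}\ell(x(s),u(s),y)+V^\Delta(y,y^{\mathrm{pr}})+\lambda W^{\mathrm c}(y) \tag{1}
$$
subject to the dynamics started at the measured state, $(x(s),u(s))\in Z$, and $x(N)=x_y$. They then apply the first input.

Here $y^{\mathrm{pr}}$ is the previous reference. The penalty $V^\Delta\ge0$ vanishes for $y=y^{\mathrm{pr}}$ and is omitted at the initial time. We assume that the minimum is attained whenever (1) is feasible, and put $\bar J=N\sup\ell+\max V^\Delta$. In the kinematic model with a solvable initial state, every reachable reference lies in $\mathcal Y$ automatically.

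### B. Example: A dead-end corridor

The passage in [1] is open at both ends. If one end is closed, no decoupled objective works with a short horizon, whatever its shape and weights.

**Proposition 1.** For every $n\ge5$ there is a tree on $n$ vertices and a target for two agents such that every configuration is solvable, but every $K$-descending decoupled function has $K\ge n-4$.

*Proof.* Take the path $1,2,\dots,L$ with $L=n-2$, and attach two further vertices to $L$. Let $a=(1,2)$. The agents can always park on the two extra vertices and return in the right order, so every configuration is solvable.

Let $W=W_1+W_2$ be $K$-descending. Since $a$ is its unique minimizer, $W_2(2)<W_2(v)$ for $v\notin\{1,2\}$. Let $U$ consist of the configurations with $y_2\in\{1,\dots,L-1\}$ in which agent 1 is farther from vertex 1 than agent 2. A minimizer $y$ of $W$ on $U$ has $y_2\le2$, because otherwise replacing $y_2$ by 2 would improve it.

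During $L-3$ steps from $y$, agent 2 stays in $\{1,\dots,L-1\}$. The agents therefore cannot pass each other, and the configuration stays in $U$. Since $a\notin U$, we get $K\ge L-2$. ∎

In the kinematic model with $N<n-4$, the closed loop started at this configuration $y$ never moves.

### C. Guaranteed achievement of the task

Pair terms remove this obstruction on every roadmap.

**Theorem 1.** For every connected roadmap with $n$ vertices, every $m<n$ and every target $a$, there is an integer-valued pairwise function $W^{\mathrm c}$ that is 27-descending. The tables $W_i$ and $W_{ij}$ have entries with $O(n^2\log n)$ bits. They can be computed in time polynomial in $n$, and so can an improving sequence of steps.

The proof occupies Section IV. We first derive the closed-loop consequence.

**Theorem 2.** Let Assumption 1 hold, let $W^{\mathrm c}$ be as in Theorem 1, and let $N\ge N_{\mathrm f}+27\tau$ and $\lambda>\bar J$. If (1) is feasible initially, then it remains feasible and the constraints hold in closed loop. Moreover, the reference equals $a$ after finitely many time steps, and $x(t)\to x_a$.

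*Proof.* Let $V_t$, $y^t$ and $\ell_t$ be the optimal value, the optimal reference and the first stage cost at time $t$. Dropping the first input and appending $u_{y^t}$ gives a feasible candidate at time $t+1$. Hence the constraints hold and $V_{t+1}\le V_t-\ell_t$. Since $V_t$ is bounded below, $\ell_t\to0$.

Suppose that $\ell_t\le\varepsilon$ and $y^t\ne a$. By Assumption 1, the state can be steered to $x_{y^t}$ and then along the steps of Theorem 1 within the horizon. This candidate costs at most
$$\bar J+\lambda\big(W^{\mathrm c}(y^t)-1\big)<V_t,$$
a contradiction. Thus $y^t=a$ for all large $t$, and Assumption 1b) gives $x(t)\to x_a$. ∎

**Remark 1.** Problem (1) is combinatorial, but it need not be solved exactly. It suffices to take any solution that is no worse than the candidate from the previous time, and to replace it by the improved candidate whenever its reference differs from $a$ and its first stage cost is at most $\varepsilon$. Each replacement saves at least $\lambda-\bar J$, so the same conclusion holds.

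## IV. Design of the cooperation objective

We construct a list of integer-valued pairwise functions and decrease it lexicographically. A function is pairwise if, for each fixed position of one given agent, it is a sum of functions of single agents. All functions below have this form.

The list directs three activities. First, the agents are stored one after another in depots. Then they leave the depots in reverse order for the parts of the roadmap that contain their targets. Finally, they are sorted within these parts.

### A. Rooms, corridors and depots

Deleting all bridges splits $\mathcal R$ into *cells*. A cell with more than one vertex is a *room*. Every edge of a room lies on a cycle of that room. A *junction* is a vertex outside the rooms that has degree at least three in $\mathcal R$. A *corridor* is a maximal path of bridges whose interior vertices have degree two.

The cells and bridges form a tree, which we root at a leaf. Order the cells by decreasing depth, with siblings consecutive. Repeat each cell as many times as it has vertices, and let $B_1,\dots,B_m$ be the first $m$ entries of this sequence.

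Number the agents successively so that, among those not yet numbered, agent $k$ has a target nearest to $B_k$. We call $B_k$ its *depot*, and write $A_k$ for the cell containing $a_k$. Let $\mathcal R_k$ be the subgraph induced by $B_k$ and all later cells.

**(D1)** The graph $\mathcal R_k$ is connected and contains $a_k,\dots,a_m$. Unless it consists of $B_k$ alone, a single bridge joins $B_k$ to the rest of it. The end $b_k\in B_k$ of this bridge is the *gate*.

**(D2)** A junction that has degree exactly two in $\mathcal R_k$ is adjacent to $b_k$.

**(D3)** No vertex that is nearer to $B_k$ than $a_k$ is the target of an agent $l>k$.

Property (D3) restates the numbering rule. For (D1), a cell contains at most as many targets as vertices, so their agents have been numbered before the cell is removed. For (D2), the junction has lost all but one of its children. Since siblings are consecutive, the remaining child is $B_k$.

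Call $y\in\mathcal Y$ *$k$-packed* if agents $1,\dots,k-1$ are in their depots. They then fill all vertices outside $\mathcal R_k$. Hence $\mathcal R_k$ contains all holes and the agents $k,\dots,m$. The earlier agents in $\mathcal R_k$ are called *residents*. They lie in $B_k$, and there are fewer than $|B_k|$ of them.

### B. Moving one agent towards its depot

Fix $k$ and put $d(v)=\operatorname{dist}(v,B_k)$. For each $v\in\mathcal R_k\setminus B_k$, fix a neighbour $v^+$ with $d(v^+)=d(v)-1$. Iterating this map gives the *route* of $v$. Agent $k$ is *blocked* if it stands on a junction $v\notin B_k$ and $v^+$ is occupied.

Suppose that $y_k=v$ and that $vv^+$ is a bridge. Let $v_0,\dots,v_c$ be the part of its corridor in $\mathcal R_k$, oriented towards $B_k$, so that $v=v_j$ with $j<c$. The side of $vv^+$ in $\mathcal R$ that contains $B_k$ is *ahead*, and the other side is *behind*. Let $H$ be the number of holes ahead. Define
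$$
\nu=c+[v_c\text{ is a junction other than }b_k],\qquad D=\nu-j-H. \tag{2}
$$
If $\nu=c+1$, put $v_{c+1}=v_c^+$. By (F1), the *deficit* $D$ is constant while agent $k$ stays among $v_0,\dots,v_{c-1}$.

The next lemma shows that a positive deficit can always be covered by holes from behind.

**Lemma 1.** Let $y\in\mathcal Y$, $y_k=v_j$ and $D>0$. Put $\iota=[v_0\text{ is a junction}]$. Then there are at least $1+\iota+j$ holes behind.

*Proof.* We first check that agent $k$ can reach $B_k$. Go to $a$ and treat the agents $l=1,\dots,k$ in turn. If $a_l\notin B_l$, then by (D3) the route of $a_l$ is free before the gate, and $B_l$ contains a hole. So agent $l$ can walk there and enter by a shift.

The number of holes behind is $h-H=h-\nu+D+j$. It therefore suffices to show $h\ge\nu+\iota$. Suppose not, and consider any sequence of steps from $y$. We claim that $D>0$ whenever agent $k$ is among $v_0,\dots,v_{c-1}$.

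If it enters $v_0$ from behind, then $H\le h-\iota<\nu$ by (F1), so $D>0$. It can enter $v_c$ from $v_{c-1}$ only if $H\ge1$. Together with $D>0$, this forces $\nu=c+1$ and $H=1$. Then $v_c$ is a junction other than $b_k$, and after the step its other branches are full. They remain full while agent $k$ stays at $v_c$. So it can only return to $v_{c-1}$, again with $H=1$.

This proves the claim. It also shows that agent $k$ never reaches $B_k$, a contradiction. ∎

**Lemma 2.** Let $y$ be $k$-packed with $y_k=v\notin B_k$ and no resident on the gate. The following motions are possible. Each ends in a $k$-packed configuration in which no resident is on the gate and agent $k$ is not blocked.

a) *Advance.* If $vv^+$ lies on a cycle, or if $D\le0$, agent $k$ reaches $v^+$ in at most 5 steps.

b) *Retreat.* If $j\ge1$ and $D>0$, it reaches $v_{j-1}$ in one step, and no agent ahead moves.

c) *Exchange.* Let $j=0$ and $D>0$, let agent $k$ be unblocked, and let some $v_i$ with $1\le i\le\min\{2,\nu\}$ be occupied. After at most 16 steps, it is back at $v_0$, the vertex $v_1$ is free, and $D$ has decreased by one.

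d) *Departure.* If $j=0$ and agent $k$ is unblocked, it reaches $v_1$ in at most 21 steps.

*Proof.* All motions take place in $\mathcal R_k$. No shift starts in $B_k\setminus\{b_k\}$, and no cycle of $B_k$ is rotated. Hence no resident reaches the gate.

a) If $vv^+$ lies on a cycle, rotate that cycle. If $v^+$ is a junction other than $b_k$, then $H\ge2$. Vacate $v^+$ and its successor by (F2), and step forward. In the remaining case $H\ge1$, and one shift through $v^+$ suffices. Only these lower bounds on $H$ were used.

b) By Lemma 1 there is a hole behind. Shift towards it.

c) Let $z$ be the first agent on $v_1,v_2$. Since there is a hole behind, $v_0$ does not have degree one in $\mathcal R_k$. It is therefore a junction or a room vertex.

Suppose that $v_0$ is a junction. Then $v_1$ is free. If $v_0$ had degree two in $\mathcal R_k$, then (D2) would give $\nu=1$ and $D\le0$. So $v_0$ has two neighbours $w,w'\ne v_1$ in $\mathcal R_k$. Move agent $k$ to $v_1$. By Lemma 1, the side of $v_0v_1$ containing $v_0$ now has at least three holes. Vacate the path $w,v_0,w'$ by (F2). Then move agent $k$ to $w$, move $z$ to $w'$, and return agent $k$ to $v_0$. This takes at most $1+9+2+3+1=16$ steps.

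Suppose that $v_0$ lies in a room. Bring $z$ to $v_1$, and take a shortest path $\pi$ from $v_0$ to a hole behind. If the first edge of $\pi$ belongs to the room, shift along $v_1,\pi$ and rotate agent $k$ back to $v_0$. Otherwise $\pi$ meets the room only in $v_0$. In that case rotate a cycle through $v_0$, shift along $v_1,\pi$, and rotate back. This takes at most 4 steps.

In both cases exactly one agent has passed from ahead to behind.

d) The motion in a) needs $H\ge2$ if $v_1$ is a junction other than $b_k$, and $H\ge1$ otherwise. As long as this fails, the hypotheses of c) hold. At a junction $H\ge1$ already, so at most one exchange is needed. In a room at most two are needed. Hence $16+5$ steps suffice. ∎

### C. Reaching the target cells

Agent $k$ has two opposite duties. It must go to its depot while later agents are misplaced, and it must return to $A_k$ afterwards. We let alternate vertices of its route represent the two duties.

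Let $M_k(y)$ be the number of agents $l>k$ outside $A_l$. Suppose that $A_k\ne B_k$, and put $d_A=\operatorname{dist}(A_k,B_k)$. We *mark* all vertices of $A_k$. We also mark each vertex $v\notin B_k$ on the route of $a_k$ for which $d_A-d(v)$ is positive and even. Two marked vertices are thus adjacent only if both lie in $A_k$. If $A_k$ is a room, an unmarked vertex whose route meets $A_k$ is called *upstream*. If $A_k=B_k$, no vertex is marked or upstream.

We define a list $S_k=(\varphi,\psi_1,\dots,\psi_5)$. It is zero unless $v=y_k$ lies in $\mathcal R_k\setminus B_k$. For such $v$, use the first applicable line of
$$
\varphi=\begin{cases}
2n\,d(v)M_k-\min\{d(v),d_A\},& v\text{ is marked},\\
4n^3,&\text{agent }k\text{ is blocked},\\
3n^3,& v\text{ is upstream},\\
1,&\text{otherwise}.
\end{cases} \tag{3}
$$
At a marked vertex, $\varphi<0$ if $M_k=0$, and $1<\varphi\le2n^3$ otherwise.

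At marked vertices, put $\psi_1=\dots=\psi_4=0$. At an unmarked vertex for which $vv^+$ lies on a cycle, put $(\psi_1,\dots,\psi_4)=(d(v),0,0,0)$. At an unmarked vertex for which $vv^+$ is a bridge, put
$$
\psi_1=d(v_0),\quad \psi_2=D,\quad \psi_3=j(2D-1),\quad
\psi_4=\sum_{i=j+1}^{\nu} i\,[v_i\text{ is occupied}]. \tag{4}
$$
Thus $\psi_3$ drives the agent forwards if $D\le0$ and backwards if $D>0$. In all three cases, put
$$
\psi_5=-\sum_{l>k}[y_l\in B_k]\;n^{\,n-\operatorname{dist}(y_l,b_k)}. \tag{5}
$$
All six entries are pairwise, since for fixed $y_k$ they are sums of functions of single agents.

For $y_k\in\mathcal R_k\setminus B_k$, let $\delta_k$ be the least distance from the gate to a later agent in $B_k$. Put $\delta_k=\infty$ whenever $\psi_5=0$. Since there are fewer than $n$ agents, $\delta_k$ is a nondecreasing function of $\psi_5$.

**Lemma 3.** Let $y$ be $k$-packed, and let some agent $l\ge k$ be outside $A_l$. Suppose that $y_k\notin B_k$, or that $y_k=b_k$ and $M_k=0$. Then a $k$-packed configuration with smaller $(\varphi,\psi_1,\dots,\psi_4,\delta_k)$, and hence smaller $S_k$, can be reached in at most 27 steps.

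*Proof.* Write $v=y_k$.

*Case 0: $M_k=0$, and $v$ is marked or equals $b_k$.* Then $v\notin A_k$. Move agent $k$ backwards along the route of $a_k$ to the next marked vertex, which is at most two edges away. By (D3), no vertex of this route is the target of a later agent. Since $M_k=0$, each cell that agent $k$ enters therefore contains a hole. So it can cross bridges by shifts into that cell, and room edges by rotations. All other agents stay in their cells, and $\varphi$ decreases.

In the remaining cases $v\notin B_k$, and $M_k\ge1$ if $v$ is marked. We first deal with a resident on the gate. If $B_k$ is full, it contains a later agent. A rotation in $B_k$ brings the nearest such agent closer to the gate. This decreases $\delta_k$ and leaves the first five entries unchanged, as required. If $B_k$ is not full, one shift inside $B_k$ frees the gate without increasing any of these five entries.

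It remains to decrease $(\varphi,\psi_1,\dots,\psi_4)$ within 26 steps, with Lemma 2 available.

*Case 1: agent $k$ is blocked.* If $H\ge1$, a shift starting at $v^+$ unblocks it. If $H=0$, a shift towards a hole behind moves it to a neighbour $w$ with $w^+=v$, where it is unblocked. If $v$ is unmarked, either motion decreases $\varphi$ from $4n^3$.

If $v$ is marked, then $w$ is neither marked nor upstream, so the second motion decreases $\varphi$ to 1. After the first motion, we use a departure to reach $v^+$, where $\varphi\le1$.

*Case 2: $v$ is marked and agent $k$ is unblocked.* If $v^+\in A_k$, a rotation decreases $d(y_k)$ and preserves $M_k$, so $\varphi$ decreases.

Otherwise, use an advance or a departure if one of them applies. If neither does, then $j\ge1$ and $D>0$, and we retreat. The new vertex is neither marked nor upstream, so the new value of $\varphi$ is at most 1.

*Case 3: $v$ is unmarked, agent $k$ is unblocked, and an advance applies.* Advance to $v^+$. If $v^+\in B_k$, then $\varphi$ drops to zero. If $A_k\ne B_k$ is a room containing $v^+$, then $\varphi$ drops from $3n^3$ to at most $2n^3$.

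If $v^+$ is unmarked and outside $B_k$, then $\varphi$ is unchanged. Either $\psi_1$ decreases, or the agent has stayed among $v_0,\dots,v_{c-1}$ with the same $D\le0$, and $\psi_3$ decreases.

In the remaining situation $v^+$ is marked and its successor is not. Move on to this successor. Use a departure if $v^+$ begins a new corridor, and an advance otherwise. Then either the depot has been reached, or $\varphi$ has its original value and $(\psi_1,\psi_2,\psi_3)$ has decreased as before. A departure may change the deficit, but it is used only when $\psi_1$ decreases. This case takes at most $5+21$ steps.

*Case 4: $v$ is unmarked, agent $k$ is unblocked, and $D>0$.* If $j\ge2$, retreat once, or twice if $v_{j-1}$ is marked. This preserves $\varphi,\psi_1,\psi_2$ and decreases $\psi_3$.

Let $j\le1$. Since $H<\nu-j$, one of $v_{j+1},\dots,v_\nu$ is occupied. Let $v_i$ be the first. Its occupant is not a resident. If $i\ge3$, move that agent to $v_{i-1}$. This decreases $\psi_4$ and preserves the earlier entries. If $i\le2$, perform an exchange. For $j=1$, precede it by a retreat and follow it by a step back to $v_1$. This preserves $\varphi,\psi_1$ and decreases $\psi_2$ in at most 18 steps. ∎

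### D. Sorting within rooms

Once all agents are in their target cells, they must be arranged inside the rooms. One hole anywhere on the roadmap provides a local transposition.

**Lemma 4.** Let $C$ be a cycle, and let $q\in C$ have a neighbour $w\notin C$. Two agents standing on $q$ and on an adjacent vertex of $C$ can be swapped in at most 18 steps, with all other agents restored.

*Proof.* Orient $C$ so that the agents stand on $q$ and its predecessor $q'$. Let $q''$ be the successor of $q$. We first free $w$ in at most 7 steps.

If $C$ has no hole, take a shortest path from $C$ to a hole. Rotate $C$ at most once so that neither of the two agents stands at the start of this path. Then shift and rotate back. Now $C$ has a hole, and at most one shift along $C\setminus\{q,q'\}$ frees $q''$. Rotate backwards, move the occupant of $w$, if any, to $q$, and rotate forwards. The two agents are again on $q',q$, and $w$ is free.

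Next, shift along $q',q,w$, rotate forwards, move the agent on $w$ to $q$, and rotate backwards. These four steps swap the two agents and change nothing else. Finally, undo the preparation with their names exchanged. ∎

**Lemma 5.** There is a list $F$ of $O(n)$ pairwise functions with values in $\{0,\dots,n^2\}$ that has the following property. Let $y\in\mathcal Y\setminus\{a\}$ have all agents in their target cells. Then $F(y)\ne0$. Its first nonzero entry can be decreased in at most 18 steps, after which all earlier entries are still zero and all agents are in their target cells.

*Proof.* We treat the rooms one after another. Each room has an ear decomposition $Q_0\subset Q_1\subset\cdots$, in which $Q_0$ can be chosen as a shortest cycle [19]. That is, $Q_i$ arises from $Q_{i-1}$ by attaching a path or cycle that meets $Q_{i-1}$ only at its ends. Every edge of $Q_i$ lies on a cycle of $Q_i$.

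Let $I_i$ be the set of new vertices of $Q_i$, with $I_0$ the vertex set of $Q_0$. We ignore empty sets $I_i$. Put $C_0=Q_0$. For $i\ge1$, let $C_i$ be the ear closed by a shortest path in $Q_{i-1}$.

Shortest cycles and shortest paths have no chords. Hence $C_i$ misses a vertex of $\mathcal R$, unless $\mathcal R$ is itself a cycle. Fix a vertex $q_i\in C_i$ with a neighbour outside $C_i$, or any vertex if $\mathcal R$ is a cycle.

A vertex is *settled* if it holds the same agent as in $a$, or is a hole in both configurations. We list functions for the sets $I_i$ in decreasing order of $i$. When the earlier functions vanish, the room is settled outside $Q_i$. Then $Q_i$ contains exactly the agents whose targets it contains. We describe each function under this condition, and set its undefined table entries to zero. Every motion below restores all positions outside $Q_i$.

If $I_i$ contains no target, list the functions $[u\text{ is occupied}]$ for $u\in I_i$, in order along the ear. Removing the earlier vertices leaves $Q_i$ connected, and by counting it leaves a hole. One shift therefore frees $u$.

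Otherwise, choose an agent $p$ with $a_p\in I_i$, and write $C=C_i$. The first function is $\operatorname{dist}_{Q_i}(y_p,C)$, which a rotation decreases. For $y_p\in C$, let $\varrho$ be the cyclic translation of $C$ that takes $a_p$ to $y_p$.

Enumerate $I_i$ as $u_1=a_p,u_2,\dots$, so that each set $U_s=\{u_1,\dots,u_s\}$ is consecutive along the ear. For each $s\ge2$, we add a function that vanishes exactly when $\varrho(u_s)$ holds what $u_s$ holds in the target. Rotations of $C$ preserve these conditions.

*The vertex $u_s$ is a hole of $a$.* Use
$$[\varrho(u_s)\text{ is occupied}]\,\big(1+\operatorname{dist}_C(y_p,a_p)\big).$$
If this is positive and $y_p\ne a_p$, a rotation of $C$ decreases it. If $y_p=a_p$, the connected graph $Q_i\setminus U_{s-1}$ contains a hole, and one shift frees $u_s$.

*The vertex $u_s$ is the target of agent $l$.* Consider three operations.

1. Rotate $C$ by one step.
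2. If $y_p=a_p$ and $y_l\notin C$, move agent $l$ along an edge of $Q_{i-1}$ by rotating a cycle of $Q_{i-1}$.
3. If $y_l=q_i\ne\varrho(u_s)$, exchange agent $l$ with the content of the next vertex towards $\varrho(u_s)$ on the path $C\setminus\varrho(U_{s-1})$.

The third operation is a single move if that vertex is a hole, and otherwise follows from Lemma 4. If $\mathcal R$ is a cycle, the vertex is always a hole, because the cyclic order of the agents agrees with that of $a$.

All three operations keep the earlier functions zero. Their availability and their effect on $(y_p,y_l)$ depend only on $(y_p,y_l)$. Operations 1 and 2 bring agent $l$ onto $C$, and operations 1 and 3 then bring it to $\varrho(u_s)$. We use the least number of operations needed as the function. It depends only on $(y_p,y_l)$ and is at most $n^2$. If it is positive, one operation decreases it.

The last function for $I_i$ is $\operatorname{dist}_C(y_p,a_p)$, which a rotation of $C$ decreases. When it also vanishes, $I_i$ is settled. If all functions vanish, every room is settled, and $y=a$. ∎

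### E. Proof of Theorem 1

Put $L_k(y)=\operatorname{dist}(y_k,b_k)$ if $y_k\in B_k$ and $B_k\ne A_k$, and $L_k(y)=0$ otherwise. Consider the list
$$
(S_1,\dots,S_m,\ L_m,\dots,L_1,\ F). \tag{6}
$$
We use one observation. If all agents $l\ge k$ are in their target cells, then $S_k$ has a fixed value. It is zero if $A_k=B_k$. Otherwise it is $(-d_A,0,\dots,0)$, since by (D3) no later agent is in $B_k$.

Let $y\in\mathcal Y\setminus\{a\}$. If all agents are in their target cells, Lemma 5 decreases $F$ and leaves every $S_k$ and $L_k$ unchanged. Otherwise, let $k$ be the last agent outside its target cell. There are three possibilities.

1. One of the agents $1,\dots,k$ is outside its depot. Let $k'$ be the first. Lemma 3 decreases $S_{k'}$, while $S_1,\dots,S_{k'-1}$ remain zero.
2. These agents are all in their depots, and $y_k=b_k$. Since $M_k=0$, Lemma 3 decreases $S_k$, while the earlier lists remain zero.
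3. These agents are all in their depots, and $y_k\ne b_k$. A rotation in $B_k$ decreases $L_k$. The lists $S_1,\dots,S_k$ remain zero, the later ones keep their fixed values, and $L_m,\dots,L_{k+1}$ remain zero.

Thus (6) can always be decreased within 27 steps.

Write its entries as $g_1,\dots,g_r$. Then $r=O(n)$, and $|g_i|\le\beta$ for some integer $\beta=n^{O(n)}$. The function
$$W^{\mathrm c}=\sum_{i=1}^r(2\beta+1)^{r-i}g_i$$
is pairwise and orders configurations exactly as (6) does. Its table entries have $O(n^2\log n)$ bits. The tables and the improving motions require only bridges, shortest paths, ear decompositions and searches over pairs of vertices. All of these take polynomial time. ∎

## V. Closed-loop performance bound

The objective can take exponentially many values. Nevertheless, only polynomially many improvements are needed if each plan is completed before the next is chosen.

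**Theorem 3.** Let the assumptions of Theorem 2 hold, with $W^{\mathrm c}$ as constructed in Section IV. Let the system start at $x_y$ for some $y\in\mathcal Y$. Suppose that (1) is solved exactly, and that all $N$ inputs are applied before it is solved again. Then $x_a$ is reached after $O(n^6)$ optimizations.

*Proof.* Each optimization starts at an equilibrium $x_y$. Let $y\ne a$, and let $\hat y$ be the configuration constructed in Section IV-E. Since $\lambda>\bar J$ and $W^{\mathrm c}$ is integer-valued, the chosen reference minimizes $W^{\mathrm c}$ among the feasible ones. Hence this reference and all later ones have value at most $W^{\mathrm c}(\hat y)$.

Call the part of (6) that is decreased from $y$ to $\hat y$ *active*. It is a list $S_k$, a function $L_k$, or an entry of $F$. The *record* of $y$ consists of the name of the active part and the values of (6) up to and including it. If the active part is $S_k$, replace its last entry by $\delta_k$.

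Truncation and this replacement are monotone for the lexicographic order. By Lemmas 3 and 5 and Section IV-E, the resulting list is strictly smaller at $\hat y$ than at $y$. Therefore no record occurs twice.

The entries before the active part are determined by its name. An active list $S_k$ is determined by $(y_k,M_k,\delta_k)$ at a marked vertex. At an unmarked vertex, it is determined by $(y_k,D,\psi_4,\delta_k)$ and by whether agent $k$ is blocked. Since $|D|\le n$ and $0\le\psi_4\le n^2$, this gives $O(n^5)$ records for each $k$. The functions $L_k$ and $F$ contribute $O(n^3)$ records in total. ∎

## VI. Conclusion

On every connected roadmap with a free vertex, a fixed pairwise objective and a lookahead of 27 steps lead from every solvable configuration to a prescribed target. No constant lookahead does this for decoupled objectives. Under Assumption 1, the design makes MPC with artificial references deadlock-free for any team size and any length of the passages.

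Several restrictions remain. The tables are computed centrally for each roadmap and target, and they may couple all pairs of agents. The weights have polynomial bit length but exponential magnitude. The proof uses following and rotations, and it does not cover fully occupied roadmaps or periodic targets. We have not optimized the constant 27 or the time bound, and we make no claim about path quality. It is open whether weights of polynomial magnitude, or a lookahead of one step, also suffice.

## References

[1] M. Köhler, M. A. Müller, and F. Allgöwer, "Distributed model predictive control for dynamic cooperation of multi-agent systems," arXiv:2504.00225, 2025.

[2] D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, "MPC for tracking piecewise constant references for constrained linear systems," *Automatica*, vol. 44, 2008.

[3] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

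[4] D. V. Dimarogonas, S. G. Loizou, K. J. Kyriakopoulos, and M. M. Zavlanos, "A feedback stabilization and collision avoidance scheme for multiple independent non-point agents," *Automatica*, vol. 42, 2006.

[5] Y. Chen, M. Guo, and Z. Li, "Deadlock resolution and recursive feasibility in MPC-based multirobot trajectory generation," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[6] R. Stern *et al.*, "Multi-agent pathfinding: Definitions, variants, and benchmarks," in *Proc. SoCS*, 2019.

[7] D. Kornhauser, G. Miller, and P. Spirakis, "Coordinating pebble motion on graphs, the diameter of permutation groups, and applications," in *Proc. FOCS*, 1984.

[8] V. Auletta, A. Monti, M. Parente, and P. Persiano, "A linear-time algorithm for the feasibility of pebble motion on trees," *Algorithmica*, vol. 23, 1999.

[9] J. Yu and D. Rus, "Pebble motion on graphs with rotations: Efficient feasibility tests and planning algorithms," in *Proc. WAFR*, 2014.

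[10] P. Surynek, "A novel approach to path planning for multiple robots in bi-connected graphs," in *Proc. ICRA*, 2009.

[11] B. de Wilde, A. W. ter Mors, and C. Witteveen, "Push and Rotate: A complete multi-agent pathfinding algorithm," *J. Artif. Intell. Res.*, vol. 51, 2014.

[12] D. Silver, "Cooperative pathfinding," in *Proc. AIIDE*, 2005.

[13] K. Okumura, M. Machida, X. Défago, and Y. Tamura, "Priority inheritance with backtracking for iterative multi-agent path finding," *Artif. Intell.*, vol. 310, 2022.

[14] R. Veerapaneni, M. S. Saleem, J. Li, and M. Likhachev, "Windowed MAPF with completeness guarantees," in *Proc. AAAI*, 2025.

[15] J. Seipp, F. Pommerening, G. Röger, and M. Helmert, "Correlation complexity of classical planning domains," in *Proc. IJCAI*, 2016.

[16] L. Finkelstein and S. Markovitch, "A selective macro-learning algorithm and its application to the N×N sliding-tile puzzle," *J. Artif. Intell. Res.*, vol. 8, 1998.

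[17] R. Jain, K. Okumura, M. Amir, P. Liò, and A. Prorok, "Pairwise is not enough: Hypergraph neural networks for multi-agent pathfinding," arXiv:2602.06733, 2026.

[18] C. H. Papadimitriou, P. Raghavan, M. Sudan, and H. Tamaki, "Motion planning on a graph," in *Proc. FOCS*, 1994.

[19] H. E. Robbins, "A theorem on graphs, with an application to a problem of traffic control," *Amer. Math. Monthly*, vol. 46, 1939.
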